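# PAC-Bayesian Bounds as Convex Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the general PAC-Bayes theorem of Germain, Lacasse, Laviolette and Marchand (2009). The inequality to be proved describes a convex subset of $\mathbb{R}^4$. Every single classifier supplies a point of this set, so the posterior average of these points lies in the set too. Markov's inequality completes the proof.

## 1. Introduction

A learner that chooses a distribution over classifiers after seeing the data needs a guarantee valid for all such distributions at once. The PAC-Bayes bounds (McAllester, 2003; Seeger, 2002; Langford, 2005; Catoni, 2007) are guarantees of this kind. Germain et al. (2009, Theorem 2.1) derived them from one theorem, in which an arbitrary convex function compares the empirical risk with the true risk.

The known proofs of that theorem are already short. They chain three inequalities, which Bégin et al. (2016) made explicit: Jensen's inequality for the comparison function, a change of measure inequality, and Markov's inequality. The second is itself usually obtained from another use of Jensen's inequality. The argument closest to ours is that of Maurer (2004), who treats the binary relative entropy and applies Jensen's inequality twice without any intermediate lemma.

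In this paper, we replace the first two inequalities by one observation: the bound is a convex constraint on four posterior averages, and it is an identity before the averages are taken. This proves the full theorem with the same constants. The saving is modest, one step out of three, and the ingredients are classical. We have not found the proof in this form in the literature, although an argument this short may be folklore.

## 2. PAC-Bayesian Theory with One Averaging Step

Let $D$ be a distribution on $\mathcal{X}\times\{-1,+1\}$, and let $S\sim D^m$ be a sample of $m$ examples $(\mathbf{x}_i,y_i)$. A classifier $h$ has *risk* and *empirical risk*

$$R(h)\stackrel{\text{def}}{=}\Pr_{(\mathbf{x},y)\sim D}\big(h(\mathbf{x})\neq y\big)\,,\qquad R_S(h)\stackrel{\text{def}}{=}\frac1m\,\big|\{i: h(\mathbf{x}_i)\neq y_i\}\big|\,.$$

A distribution $Q$ on a set $\mathcal{H}$ of classifiers defines a *Gibbs classifier* $G_Q$, with

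$$R(G_Q)\stackrel{\text{def}}{=}\mathop{\mathbf{E}}_{h\sim Q}R(h)\,,\qquad R_S(G_Q)\stackrel{\text{def}}{=}\mathop{\mathbf{E}}_{h\sim Q}R_S(h)\,.$$

If $Q$ has a density $f$ with respect to a prior $P$, then $f>0$ holds $Q$-almost surely, and we put $\mathrm{KL}(Q\|P)\stackrel{\text{def}}{=}\mathbf{E}_{h\sim Q}\ln f(h)$. Otherwise $\mathrm{KL}(Q\|P)=\infty$. As usual, $h(\mathbf{x})$ is assumed jointly measurable in $(h,\mathbf{x})$, and a statement has probability at least $1-\delta$ if it holds on an event of at least that probability.

We use the fact that a convex set contains the mean of any distribution it carries. For finitely many points, this is just convexity. The general case is the textbook lemma behind Jensen's inequality (Ferguson, 1967; see also Pfanzagl, 1974). We recall its standard proof for completeness.

**Lemma 2.1.** *For any convex set $\mathcal{C}\subseteq\mathbb{R}^d$ and any integrable random vector $V$ lying almost surely in $\mathcal{C}$, we have $\mathbf{E}V\in\mathcal{C}$.*

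*Proof.* Translate so that $\mathbf{E}V=0$, and use induction on $d$, the case $d=0$ being trivial. If $0\notin\mathcal{C}$, the separating hyperplane theorem gives $u\neq0$ with $u\cdot v\geq0$ for all $v\in\mathcal{C}$. The variable $u\cdot V$ is non-negative with mean zero, so $V\in\mathcal{C}\cap u^{\perp}$ almost surely. The induction hypothesis in $u^\perp$ gives $0\in\mathcal{C}$, a contradiction. □

The next statement is Theorem 2.1 of Germain et al. (2009), except that the comparison function may also take the value $+\infty$ and the prior need not have full support.

**Theorem 2.1.** *Let $D$ be any distribution, $\mathcal{H}$ any set of classifiers, $P$ any prior on $\mathcal{H}$, and $\mathcal{D}:[0,1]^2\to\mathbb{R}\cup\{+\infty\}$ any convex function. Put*

$$Z(S)\stackrel{\text{def}}{=}\mathop{\mathbf{E}}_{h\sim P}e^{m\mathcal{D}(R_S(h),R(h))}\,,\qquad M\stackrel{\text{def}}{=}\mathop{\mathbf{E}}_{S\sim D^m}Z(S)\,.$$

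*Then, for any $\delta\in(0,1]$,*

$$\Pr_{S\sim D^m}\left(\forall Q\text{ on }\mathcal{H}\colon\ \mathcal{D}(R_S(G_Q),R(G_Q))\leq\frac1m\left[\mathrm{KL}(Q\|P)+\ln\frac{M}{\delta}\right]\right)\geq1-\delta\,.$$

*Proof.* The inequality is trivial when $M$ or $\mathrm{KL}(Q\|P)$ is infinite, so we take both to be finite. By Markov's inequality, $Z(S)\leq M/\delta$ with probability at least $1-\delta$. Fix such an $S$, and any $Q$, with density $f$.

Since $\mathcal{D}$ and $-\ln$ are convex, the constraint

$$m\mathcal{D}(q,p)\ \leq\ t+\ln z \tag{1}$$

defines a convex set of points $(q,p,t,z)\in[0,1]^2\times\mathbb{R}\times(0,\infty)$. For $Q$-almost every $h$, the point

$$\left(R_S(h),\ \ R(h),\ \ \ln f(h),\ \ \frac{e^{m\mathcal{D}(R_S(h),R(h))}}{f(h)}\right)$$

satisfies (1) with equality. Hence its mean under $Q$ satisfies (1), by Lemma 2.1. This mean is $\big(R_S(G_Q),\,R(G_Q),\,\mathrm{KL}(Q\|P),\,\bar z\big)$, where

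$$\bar z=\int_{\{f>0\}}e^{m\mathcal{D}(R_S(h),R(h))}\,dP(h)\ \leq\ Z(S)\ \leq\ \frac{M}{\delta}\,.\qquad\square$$

The integrability required by the lemma can be read off the proof. The first two coordinates are bounded, the third has the finite expectation $\mathrm{KL}(Q\|P)$, and the fourth is positive with expectation at most $M/\delta$. In particular, all four are $Q$-almost surely finite. No continuity of $\mathcal{D}$ is needed, since the lemma does not require a closed set.

Allowing the value $+\infty$ lets us choose for $\mathcal{D}$ the binary relative entropy

$$\mathrm{kl}(q,p)\stackrel{\text{def}}{=}q\ln\frac qp+(1-q)\ln\frac{1-q}{1-p}\,,$$

which is convex but infinite on part of the boundary of the square. This gives the bound of Seeger (2002) with the constant of Maurer (2004) and Germain et al. (2009), by their moment computation.

**Corollary 2.1.** *For any $D$, $\mathcal{H}$, $P$ and $\delta\in(0,1]$,*

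$$\Pr_{S\sim D^m}\left(\forall Q\text{ on }\mathcal{H}\colon\ \mathrm{kl}(R_S(G_Q),R(G_Q))\leq\frac1m\left[\mathrm{KL}(Q\|P)+\ln\frac{\xi(m)}{\delta}\right]\right)\geq1-\delta\,,$$

*where $\xi(m)\stackrel{\text{def}}{=}\sum_{k=0}^m\binom mk(k/m)^k(1-k/m)^{m-k}$ and $0^0=1$.*

*Proof.* Fix $h$ and write $r=R(h)$, so that $mR_S(h)$ is binomial with parameters $m$ and $r$. If $0<r<1$, the powers of $r$ and $1-r$ cancel in

$$\mathop{\mathbf{E}}_{S\sim D^m}e^{m\,\mathrm{kl}(R_S(h),r)}=\sum_{k=0}^m\binom mk r^k(1-r)^{m-k}e^{m\,\mathrm{kl}(k/m,r)}=\xi(m)\,.$$

If $r\in\{0,1\}$, this expectation equals $1\leq\xi(m)$. Thus $M\leq\xi(m)$ by Tonelli's theorem, and Theorem 2.1 applies. □

## 3. Comparison with Earlier Proofs

Every proof in Table 1 uses Markov's inequality once and introduces the density $f$. The table lists what else each needs to reach Theorem 2.1, with its lemmas unfolded. Maurer (2004) and Alquier (2024, Theorem 2.1) treat particular functions $\mathcal{D}$, so we list the direct extensions of their arguments. We omit the fourth inequality of Bégin et al. (2016), which only serves to bound $M$.

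*Table 1. Steps used in addition to Markov's inequality.*

| Proof | Convexity inequalities for expectations | Auxiliary object |
|---|---|---|
| Maurer (2004) | Jensen for $\mathcal{D}$; Jensen for $\exp$ | worst-case map $S\mapsto Q_S$ |
| Germain et al. (2009) | Jensen for $\ln$; Jensen for $\mathcal{D}$ | none |
| Bégin et al. (2016) | Jensen for $\mathcal{D}$; Jensen for $\ln$ | change of measure lemma |
| Alquier (2024) | Jensen for $\mathcal{D}$; non-negativity of KL | Gibbs distribution, Donsker–Varadhan formula |
| This paper | Lemma 2.1, once | none |

Lemma 2.1 is not a heavier tool than those it replaces. Jensen's inequality for $\mathcal{D}$, used in every other row, is the same lemma applied to the epigraph of $\mathcal{D}$. We apply it instead to the set (1), which is the epigraph of $m\mathcal{D}(q,p)-\ln z$, and no second application is needed. The intermediate quantity $\mathbf{E}_{h\sim Q}\mathcal{D}(R_S(h),R(h))$, which the other proofs bound from below and then from above, never appears.

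The ratio $e^{m\mathcal{D}}/f$ in our fourth coordinate comes from the proofs of Maurer (2004) and Germain et al. (2009). We also still use the convexity of both $\mathcal{D}$ and $-\ln$, to see that (1) is convex. Our proof therefore merges the two classical steps and does not rest on a different mechanism. The next proposition shows that their content cannot be avoided: any proof of the theorem also proves both inequalities on $[0,1]$.

**Proposition 3.1.** *Theorem 2.1 implies that, for all distributions $P,Q$ on $[0,1]$, all $\lambda\in\mathbb{R}$, and all convex $\varphi:[0,1]\to\mathbb{R}$,*

$$\lambda\mathop{\mathbf{E}}_{r\sim Q}r\ \leq\ \mathrm{KL}(Q\|P)+\ln\mathop{\mathbf{E}}_{r\sim P}e^{\lambda r}\qquad\text{and}\qquad\varphi\Big(\mathop{\mathbf{E}}_{r\sim Q}r\Big)\leq\mathop{\mathbf{E}}_{r\sim Q}\varphi(r)\,.$$

*Proof.* Let $x$ be uniform on $[0,1]$ and let $y=+1$. For $r\in[0,1]$, let $h_r(x)=-1$ exactly when $x<r$, so that $R(h_r)=r$. Take $m=1$ and $\mathcal{D}(q,p)=\varphi(p)$. The event in Theorem 2.1 then does not depend on $S$. It has positive probability for every $\delta<1$, so it always holds. Letting $\delta\to1$ gives

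$$\varphi\Big(\mathop{\mathbf{E}}_{r\sim Q}r\Big)\ \leq\ \mathrm{KL}(Q\|P)+\ln\mathop{\mathbf{E}}_{r\sim P}e^{\varphi(r)}\,. \tag{2}$$

The first claim is the case $\varphi(r)=\lambda r$. For the second, note that $\varphi$ is bounded, and choose $dP=c^{-1}e^{-\varphi}\,dQ$ with $c=\mathbf{E}_Q\,e^{-\varphi}$. Then $\mathrm{KL}(Q\|P)=\mathbf{E}_Q\,\varphi+\ln c$ and $\mathbf{E}_P\,e^{\varphi}=1/c$, so the right-hand side of (2) equals $\mathbf{E}_Q\,\varphi$. □

## 4. Conclusion

We have proved the general PAC-Bayes theorem from Markov's inequality and a single averaging step, where the earlier proofs known to us use two. The empirical Gibbs risk, the true Gibbs risk and the KL divergence are three coordinates of one mean vector, whose fourth coordinate is at most the exponential moment under the prior. The bound holds because this mean stays in a convex set that contains the points being averaged.
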